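# Sharp Failure Bounds for Collision Resolution in Multi-player Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the collision resolution (CR) mechanism of Nisioti et al., each of $M$ players pulls a random subset of $K$ arms until one of them pays. The known bound on its failure probability has a finite-size term that grows exponentially with the duration $t$ of a round. We replace this term by $O(t^3/\sqrt M)$ and show that the exponent 3 is optimal for the fluctuations of a round. We then minimize the failure probability over all degree distributions, when players know only that $M\le K$. The minimum is $(4+o(1))H/t$, where $H$ is the mean inverse availability of the arms. Up to logarithmic factors, this law holds until $t=K^{2/5}$, and the minimum stays at $K^{-2/5}$ for all longer rounds.

## 1. Introduction

In a multi-player bandit without sensing, a player who receives no reward cannot tell whether its arm was unavailable or was pulled by someone else. Nisioti et al. (2021) proposed to separate the players by successive interference cancellation. Each player draws a number of arms from a degree distribution $\Lambda$, pulls that many arms until one pays, and then releases the others. Their main theorem bounds the probability that a player is unresolved after $t=I_{\max}$ iterations by
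$$q_t+\sqrt{\frac{\ln(1/\delta)}{\eta M}},\qquad \eta^{-1}=544\,\bar\Lambda^{2t-1}\bar P^{2t}.$$
Here $q_t$ is the failure probability of an infinite system, $\delta$ is a confidence parameter, and $\bar\Lambda,\bar P$ are the mean degrees of players and arms. When $\bar\Lambda\bar P>1$, the bound is informative only for $t=O(\log M)$. It also leaves open how small $q_t$ can be.

We therefore ask: *how reliable can a CR round of a given size and duration be?* We give two answers.

- For every distribution of bounded degree, $\eta^{-1}$ can be taken of order $t^6$, and no smaller power works in general (Theorem 4.1).
- Over all distributions, including those that depend on $K$ and $t$, the optimal failure probability at full load is $(4+o(1))H/t$ down to a floor of order $K^{-2/5}$, up to logarithms (Theorem 4.2).

The floor is polynomially larger than the $K^{-1/2}$ suggested by central limit scaling. A good distribution necessarily makes the end of the round nearly critical, and fluctuations then stop the round early.

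## 2. Related Work

The CR mechanism is irregular repetition slotted ALOHA (Liva, 2011) with random delays caused by unavailable arms. Its analysis rests on density evolution (Luby et al., 1998) and on the concentration theorem of Richardson and Urbanke (2001), whose constant is exponential in the number of iterations. Mori et al. (2008) study the first correction to the mean for a fixed number of iterations. Jiang et al. (2014) determine the number of parallel peeling rounds for uniform hypergraphs away from the threshold.

For a fixed distribution, the final outcome is described by differential equations (Luby et al., 2001) and by scaling laws with a window of order $K^{-1/2}$ (Dembo and Montanari, 2008; Amraoui et al., 2009). Ivanov et al. (2015) and Graell i Amat and Liva (2018) give finite-length approximations for random access. These results do not determine the optimum over distributions that vary with $K$.

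Two works are closest to Theorem 4.2. Narayanan and Pfister (2012) showed that the soliton distribution (Luby, 2002) attains efficiency arbitrarily close to one. Sason and Wiechman (2009) considered infinite LDPC ensembles with a nonvanishing fraction of degree-two nodes. They proved that the number of iterations is at least of the order of the inverse gap to capacity, as conjectured by Khandekar and McEliece (2001). More recently, Kudekar and Urbanke (2026) determined how degrees must grow near capacity, also at infinite length. To our knowledge, the constant $4H$, the exponent $2/5$ and the exponent 3 are new.

Several of our tools are borrowed. Describing peeling by independent random marks is due to Janson and Luczak (2007), and the switching estimate follows McKay (1981). The area argument is the usual one for erasure channels (Ashikhmin et al., 2004). Estimating an iteration count by an integral appears in Ma and Yang (2004).

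## 3. Bandit model

Arm $k$ is available with probability $\mu_k\in[\mu_{\min},1]$, independently across arms and iterations, where $\mu_{\min}>0$ is fixed. A pull pays if the arm is available and nobody else pulls it.

Let $\Lambda(x)=\sum_{d=0}^D\Lambda_dx^d$ be a probability generating function with $1\le D\le K$. Each player $m$ independently draws a degree $d_m$ from $\Lambda$ and a uniform set $\mathcal D_m$ of $d_m$ arms. It pulls all of $\mathcal D_m$ until a pull pays. It is then *resolved* and keeps one paying arm. A player of degree zero sits out and counts as unresolved. The original mechanism has $\Lambda_0=0$, a case covered by Theorem 4.1 and Corollary 5.2.

Let $Z_t$ be the fraction of unresolved players after $t$ iterations, and let $p_f=\mathbb E Z_t$.

No unresolved player holds the arm kept by a resolved player, so resolved players may be deleted. By induction on $t$, removing a player at the start never delays another. This gives two *monotonicity* properties: $p_f$ is nondecreasing in $M$, and moving probability mass $p$ of $\Lambda$ to degree zero raises $p_f$ by at most $p$.

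## 4. The collision resolution mechanism

Define
$$a(x)=\frac MK\Lambda'(x),\qquad \phi(y)=e^{-a(1-y)},\qquad w_j=\frac1K\sum_k\mu_k(1-\mu_k)^{j-1},$$
and let $H=\sum_{j\ge1}jw_j=\frac1K\sum_k1/\mu_k$. With random availabilities, density evolution takes the form
$$\bar y_0=0,\qquad \bar y_t=\sum_{j=1}^tw_j\,\phi(\bar y_{t-j}),\qquad q_t=\Lambda(1-\bar y_t).\tag{1}$$
This is the usual recursion when every $\mu_k=1$.

**Theorem 4.1.** *Fix $D$, $\mu_{\min}$ and $G_0>0$. There is a constant $C$ such that, whenever $G_0\le M/K\le1/G_0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|Z_t-q_t|\le C\,t^3\sqrt{\frac{\ln(2/\delta)}M}\qquad\text{for all }t\ge1.\tag{2}$$
*In particular, $p_f=q_t+O(t^3/\sqrt M)$. The exponent 3 in (2) cannot be lowered, even for $D=3$, $M=K$ and $\mu_k\equiv1$.*

Since players do not know $M$, we measure the best possible performance by
$$p^*(K,t)=\inf_\Lambda\ \max_{M\le K}\ p_f,$$
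with no restriction on the degrees. By monotonicity, the maximum is attained at $M=K$.

**Theorem 4.2.** *There is a constant $c_0$ such that the following hold as $K\to\infty$, uniformly over the availabilities.*

*(a) If $t\to\infty$ and $t\le K^{2/5}/\ln^{c_0}K$, then*
$$p^*(K,t)=(4+o(1))\frac Ht.$$

*(b) For all $t\ge K^{2/5}/\ln^{c_0}K$,*
$$K^{-2/5}\ln^{-7}K\le p^*(K,t)\le5H\,K^{-2/5}\ln^{c_0}K.$$

*Proof (Sketch).* Complete proofs are in the appendices. Appendix A couples a round with independent random marks and shows that it obeys (1) up to errors that do not grow with $t$. Appendix B shows that (1) amplifies such errors by at most $O(t^3)$, which gives Theorem 4.1.

Appendix C treats full load. Any good distribution has $\Lambda'(x)=-\ln(1-x)-h(x)$, where $\int|h|$ is essentially bounded by the failure probability. The duration is essentially at least $H\int dx/((1-x)h(x))$, and Cauchy–Schwarz yields the constant $(\int_0^1y^{-1/2}dy)^2=4$. Late in the round, with $n$ active players left, about $2h'(0)n$ arms are held by a single player. This number fluctuates on the scale $n^{3/4}K^{-1/4}$. Equating the two quantities, with $h'(0)$ and $n/K$ both of the order of the failure probability, gives $K^{-2/5}$. The upper bounds follow from Theorem 5.1. □

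## 5. An optimal degree distribution

For small $\epsilon>0$, set
$$\sigma=\frac{\epsilon}{\ln^2(1/\epsilon)},\quad \rho=1-\sigma,\quad D=\Big\lceil\frac{10}\sigma\ln\frac1\sigma\Big\rceil,\quad N=\lceil\ln^{2/3}(1/\epsilon)\rceil.$$
Let $F$ be the Fejér polynomial, defined by $F(\sin^2\vartheta)=\big(\frac{\sin N\vartheta}{N\sin\vartheta}\big)^2$, and write
$$b(x)=\tfrac12\big((1-x)^{-1/2}-F(x)\big)=\sum_{i\ge1}b_ix^i.$$
Define $\Lambda$ by
$$\Lambda'(x)=\sum_{i=1}^{D-1}\Big(\frac1i-\epsilon b_i\Big)(\rho x)^i,\qquad\Lambda(1)=1.\tag{3}$$
The square root in $b$ is the equality case of Cauchy–Schwarz. The Fejér term speeds up the end of the round at negligible cost. The distribution depends only on $\epsilon$.

**Theorem 5.1.** *Fix $\gamma\in(0,1)$, and let $\epsilon\to0$ with $\epsilon\ge K^{-2/5}\ln^{c_0}K$. Then (3) is a degree distribution with mean degree $O(\ln(1/\epsilon))$ and $\Lambda_0=(1+o(1))\epsilon$. For all $M\le K$ and $t\ge(4+\gamma)H/\epsilon$, it has $p_f\le\Lambda_0+o(\epsilon)$.*

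The proof is in Appendix C.4. If nobody may sit out, the same constant describes the largest admissible load.

**Corollary 5.2.** *Let $t$ be as in Theorem 4.2(a), and fix $\gamma\in(0,1)$. Some distribution with $\Lambda_0=0$ has $p_f=o(1/t)$ for all $M\le(1-(4+\gamma)H/t)K$. None has $p_f=o(1/t)$ for $M\ge(1-(4-\gamma)H/t)K$.*

*Proof.* Among $K$ players, the number with positive degree is $(1-\Lambda_0)K+O(\sqrt{K\ln K})$ with probability $1-O(1/K)$. The error term is $o(K/t)$. Given their number, these players run the mechanism with $\Lambda$ conditioned on positive degree. By monotonicity in $M$, the first claim follows from Theorem 5.1 and the second from Theorem 4.2(a). □

## 6. Discussion

To first order, the availabilities affect the optimal failure probability only through $H$, and not through the worst arm. The optimal distribution has small mean degree, but its maximum degree is of order $t$ up to logarithms. The logarithmic factor in the floor remains undetermined.

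Our lower bounds concern the CR mechanism, in which subsets stay fixed during a round. They do not apply to protocols that redraw their choices, such as those of Rosenski et al. (2016) or Dester (2026), and we make no claim about optimal regret. With $\mu_k\equiv1$, all our results apply directly to irregular repetition slotted ALOHA.

## A. Properties of the bipartite graph

Throughout, $c$ and $C$ denote positive constants, and $\tilde O$ hides a fixed power of $\ln K$. Besides the Chernoff and bounded-difference inequalities, we use two results.

- **Kiefer (1961).** The empirical distribution function of $n$ i.i.d. vectors in $\mathbb R^2$ is uniformly within $r/\sqrt n$ of its mean, except with probability $Ce^{-r^2}$.
- **Freedman (1975).** A martingale started at zero, with increments bounded by $B$ and total conditional variance at most $V$, stays within $C(\sqrt{VL}+BL)$ of zero, except with probability $2e^{-L}$.

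**Exploration.** Join each unresolved player to its arms, and call an arm of degree one a *singleton*. Let $s_k$ be the first $s\ge0$ such that arm $k$ has degree at most one after iteration $s$. Only its first availability after $s_k$ matters. We may therefore draw independent geometric variables $J_k\ge1$ with parameters $\mu_k$, and activate arm $k$ in iteration $s_k+J_k$.

Given all degrees, the graph is uniform among simple bipartite graphs with those degrees. We reveal it gradually, processing the arms activated in each iteration in a fixed order. An arm of degree zero is skipped. Otherwise a *claim* reveals and deletes its edge, which resolves a player. Then *releases* reveal and delete that player's other edges in random order.

A *checkpoint* is a moment at which no player is partly deleted. We write $E$ for the number of remaining edges, $E_0$ for its initial value, $R$ for the number of singletons, and $Z$ for the unresolved fraction.

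Let $\Delta$ be the largest initial arm degree, and let $D'$ be the largest initial degree of a player that still has edges. Put $\beta=3D'\Delta/E$.

**Lemma A.1.** *Suppose $\beta\le1/2$, and condition on the past. The arm found by a release is within total variation distance $\beta$ of a choice proportional to remaining degree. A claim finds each unresolved player $m$ with probability at least $(1-\beta)d_m/E$.*

*Proof.* The graph is uniform among those with the given degrees that contain the revealed edges. Let $m$ and $k$ have remaining degrees $d$ and $d'$. A graph with unrevealed edge $(m,k)$ has at least $E-2D'\Delta$ unrevealed edges $(m',k')$ with $m'\not\sim k$ and $k'\not\sim m$. Replace the two edges by $(m,k')$ and $(m',k)$. Each resulting graph arises at most $dd'$ times. Hence $(m,k)$ is an unrevealed edge with probability at most $dd'/(E-2D'\Delta)$. Dividing by $d$ gives the first statement.

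Now let $k$ be a singleton at a checkpoint, and let $m\ne m'$. Given $\mathcal D_{m'}$, the same estimate gives
$$\mathbb E|\mathcal D_m\cap\mathcal D_{m'}|\le \frac{d_mD'\Delta}{E-3D'\Delta}\le\beta d_m.$$
If $k\sim m'$, let the two players exchange $k$ and an arm of $\mathcal D_m\setminus\mathcal D_{m'}$. Each resulting graph arises at most $d_{m'}$ times, so
$$\mathbb P(k\sim m)\,d_{m'}\ge(1-\beta)\,d_m\,\mathbb P(k\sim m').$$
This also holds for $m'=m$. Summing over $m'$ completes the proof. □

**Marks.** Give player $m$ a set of $d_m$ independent uniform marks in $[0,1]$. Let $U_m$ be their maximum, or zero if $d_m=0$. Then $\mathbb P(U_m<x)=\Lambda(x)$ for $x>0$.

Give each arm an independent unit-rate Poisson process $\Pi_k$ on $[0,\infty)$. Let $\theta_0$ be the $(E_0+1)$-th smallest point of their union. The $E_0$ smaller points are the arm marks.

To obtain the correct arm degrees, deal these marks in random order, $d_m$ to player $m$. Whenever a mark repeats an arm already dealt to that player, *transfer* it to a uniform arm not yet dealt to that player. The arm degrees now have the correct joint law with $(d_m)$. We keep the degrees and discard the dealing.

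We generate the exploration using two pointers, which start at $x=1$ and $\theta=\theta_0$. Lemma A.1 permits the following rules as long as $\beta\le1/2$.

- **Claim.** With probability $1-\beta$, take the unresolved player with the largest mark and move $x$ to that mark. Otherwise the claim is *irregular*: choose the player from the residual probability law, independently of the mark values, and leave $x$ unchanged. In both cases the singleton's mark is *retired* without being inspected.
- **Release.** Delete the largest mark held by an arm, say $k$, and move $\theta$ to it. Choose the true arm $k'$ by maximal coupling with $k$. If $k'\ne k$, transfer an uninspected mark from $k'$ to $k$.

By induction, given the history, the marks of unresolved players are independent and uniform on $[0,x)$. The marks held by arms are independent and uniform on $[0,\theta)$, and each arm holds one mark per edge. So the largest mark does select its owner in proportion to degree.

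Transfers and irregular claims are called *defects*. An arm is *touched* once it takes part in a transfer. We write $y=1-x$, and $x_s,y_s,\theta_s$ for the values after iteration $s$.

We work in two settings, with $C$ sufficiently large.

- The *bounded setting* is that of Theorem 4.1, with $L=\ln(2/\delta)$ and $\alpha=C\sqrt{L/K}$. We may assume $\alpha\le1$.
- The *wide setting* has $M=K\to\infty$, $D\le K^{0.45}$ and $\Lambda'(1)\le\ln^2K$, with $L=\ln K$ and $\alpha=K^{-1/2}\ln^CK$.

Put $D(x)=\min\{D,1/(1-x)\}$.

**Lemma A.2.** *There is a good event, of probability at least $1-\delta$ in the bounded setting and $1-O(1/K)$ in the wide setting, on which the following hold. The fraction of players of degree zero is within $\alpha$ of $\Lambda_0$. Every checkpoint with $E\ge\alpha K$, in any iteration $t$, satisfies*
$$|Z-\Lambda(x)|\le\alpha,\qquad|E/K-x\theta|\le\alpha,\qquad|E/K-xa(x)|\le\alpha D(x),\tag{4}$$
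$$|\theta-a(x)|\le\frac{2\alpha D(x)}x,\qquad y\le\sum_{j=1}^tw_je^{-\theta_{t-j}}+\frac{2\alpha}\theta.\tag{5}$$
*At the end of an iteration, the last inequality also holds reversed, with error $-2\alpha/\theta$. In the wide setting, $x$ changes by at most $\alpha$ between consecutive such checkpoints, and*
$$|R/K-\theta(e^{-\theta}-y)|\le\alpha.\tag{6}$$

*Proof.* In this proof, $\lesssim$ hides a constant in the bounded setting and a power of $\ln K$ in the wide setting. Neither depends on the constant in $\alpha$. Call a quantity *small* if it is $\lesssim\sqrt{KL}$. Each estimate below holds with the required probability.

*Defects.* Chernoff bounds give $E_0\lesssim K$, $\theta_0\lesssim1$ and $\Delta\lesssim L+\ln K$. Thus $\beta\le1/2$ while $E\ge\alpha K$. Until then, the conditional probabilities of defects sum to at most
$$E_0D/K+3D\Delta\sum_{\alpha K\le i\le E_0}1/i.$$
This is small, so the number of defects is small. In the wide setting it is $\tilde O(K^{0.45})$.

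*Players.* The unresolved players are those with $U_m<x$, except for those claimed irregularly. By Kiefer's inequality, all counts $\#\{m:U_m<x,\ d_m\ge i\}$ have small deviations from their means. This gives the statement on degree zero and the first bound in (4). Summing over $1\le i\le D$ gives the third bound in the bounded setting.

In the wide setting, $d_m(1-U_m)\le5\ln K$ for every $m$, except with probability $K^{-4}$. Hence only $i\le5D(x)\ln K$ contributes. The omitted means total $o(1)$, and the third bound follows again.

*The product $x\theta$.* Every step taken with $E$ edges, other than an irregular claim, multiplies $x\theta$ by a fresh maximum of $E$ uniform variables. Insert an independent fictitious factor of this kind at each irregular claim. Since $K\theta_0$ is $\mathrm{Gamma}(E_0+1)$, the modified value of $Kx\theta$ is $\Gamma_{E+1}$, where $\Gamma_1<\Gamma_2<\cdots$ are distributed as the points of a unit-rate Poisson process.

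The maximum of $|\Gamma_{i+1}-i|$ over $i\le E_0$ is small. The negative logarithm of a fictitious factor inserted at $i$ edges is a standard exponential divided by $i$. So these factors change $\ln(x\theta)$ by $\lesssim\sqrt{KL}/E$. This proves the second bound in (4). The first bound in (5) follows from (4).

*Arms.* Let $A_k<B_k$ be the first two points of $\Pi_k$. For a sequence $\psi_j\in[\theta,\infty]$, put
$$W(\theta,\psi)=\#\{k:A_k<\theta,\ B_k\ge\psi_{J_k}\}.$$
Its mean is $K\theta\sum_jw_je^{-\psi_j}$. The number of arms with $J_k=j$ has mean $Kw_j$ and variance at most $Kw_j$. Applying Kiefer's inequality within each such group gives
$$\mathbb E\sup_{\theta,\psi}|W-\mathbb EW|\le C\sum_j\sqrt{Kw_j}=O(\sqrt K).$$
One arm changes the supremum by at most one, so the supremum is small. Also, $\sum_k\Pi_k[0,\theta)-K\theta$ is uniformly small for $\theta\le\theta_0$.

The points below $\theta$ consist of the $E$ held marks and the retired marks below $\theta$. An untouched arm is activated by iteration $t$ exactly when $J_k\le t$ and $B_k\ge\theta_{t-J_k}$. It has a retired mark below $\theta$ exactly when it has been processed and $A_k<\theta$. Each touched arm retires at most one mark.

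Take $\psi_j=\theta_{t-j}$ for $j\le t$ and $\psi_j=\infty$ otherwise. Up to a small error, $E\ge K\theta-W(\theta,\psi)$, with equality at the end of the iteration. Together with (4), this proves the rest of (5) and its reverse.

In the wide setting, every $\Pi_k[0,\theta_0)$ is $\tilde O(1)$. The number $E-R$ of edges at arms of degree at least two is therefore $K\theta-W(\theta,\psi)$ with $\psi_j\equiv\theta$, up to a small error. This gives (6). Finally, each claim lowers $x$ by $\tilde O(1/E)\le\alpha$. □

## B. Analysis of the CR mechanism

This appendix is in the bounded setting. We first bound the effect of errors on density evolution.

**Lemma B.1.** *Let $z\ge0$ and $y_0,\dots,y_t\in[0,1]$, with $t\ge1$. If $y_s\le\sum_{j=1}^sw_j\phi(y_{s-j})+z$ for all $s\le t$, then $y_t\le\bar y_t+Ct^3z$. The same holds with both inequalities reversed and $z$ replaced by $-z$.*

*Proof.* We may assume $z\le1$. By continuity, we may also assume that every $\mu_k<1$.

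The function $\ln\phi$ is concave and nondecreasing. Extend it linearly below zero. Above one, let its slope decrease linearly to zero on $[1,2]$ and then stay zero. On $[-1,\infty)$ we then have $c\le\phi\le C$, and $\phi'$ is bounded and Lipschitz.

For $z\in[-1,1]$, define
$$v_s=\sum_{j=1}^sw_ju_{s-j},\qquad u_s=\phi(v_s+z).$$
By induction, the hypothesis gives $y_s\le v_s+z$, and similarly in the reversed case. Since $v_s=\bar y_s$ at $z=0$, it suffices to prove that $\dot y_t:=1+\partial_zv_t\le Ct^3$.

*The increments grow at most quadratically.* Put $g(v)=\phi(v+z)-v$, $g_s=g(v_s)$ and $\nabla_s=v_s-v_{s-1}$. The number $v_s$ is the average over $k$ of the sequences
$$v^k_0=0,\qquad v^k_{s+1}=v^k_s+\mu_k(u_s-v^k_s).$$
Induction gives $v_s^k<v^k_{s+1}<u_s\le u_{s+1}$. Hence $0<\mu_{\min}g_s\le\nabla_{s+1}\le g_s$, and $g\ge0$ on $[0,v_s]$.

We claim that $g'(v_s)\le C\sqrt{g_s}$, a one-sided form of the inequality of Glaeser (1963). If $\sqrt{g_s}\le v_s$, this follows from
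$$0\le g(v_s-\sqrt{g_s})\le g_s-\sqrt{g_s}\,g'(v_s)+Cg_s.$$
Otherwise $g_s\ge\max\{v_s^2,c-v_s\}$ is bounded below, and the claim is immediate.

It follows that $g_{s+1}\le g_s+Cg_s^{3/2}$, and so $g_{s+1}^{-1/2}\ge g_s^{-1/2}-C$. As $g$ is bounded above, $\nabla_t/\nabla_s\le Ct^2$ for $1\le s\le t$.

*The derivative follows the increments.* We have
$$\dot y_t\le C+\sum_{s=1}^{t-1}w_{t-s}\phi'(v_s+z)\dot y_s,\qquad \nabla_t\ge\sum_{s=1}^{t-1}w_{t-s}(u_s-u_{s-1}).$$
Log-concavity gives
$$\phi'(v_s+z)\nabla_s\le u_s\ln\frac{u_s}{u_{s-1}}\le\frac{u_s}{u_{s-1}}(u_s-u_{s-1}).$$
Since $u_s\le u_{t-1}$ for $s<t$, the ratios $r_s=\dot y_s/(u_{s-1}\nabla_s)$ satisfy $r_t\le C/\nabla_t+\max_{1\le s<t}r_s$. Therefore
$$\dot y_t\le C\sum_{s=1}^t\nabla_t/\nabla_s\le Ct^3.\qquad□$$

*Proof of Theorem 4.1.* Work on the good event, and put $\bar x_t=1-\bar y_t$. Consider a checkpoint in iteration $s\le t$ with $Z\ge\Lambda_0+C_1\alpha$ and $x\ge\bar x_t/4$, where $C_1$ is large.

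At this and all earlier checkpoints $E\ge3D\alpha K$, so (4) shows that $\theta$ and $a(x)$ are within a factor of two. Moreover $\bar x_t\ge1-e^{-a(0)}\ge c\,a(0)$, so $a(x)\le a(0)+Cx\le C'x$. By (5), the sequence $y_0,\dots,y_{s-1},y$ satisfies the hypothesis of Lemma B.1 with $z=C\alpha/a(x)$. If the checkpoint ends the iteration, it also satisfies the reversed hypothesis.

*Upper bound.* Suppose $Z_t>q_t+C_1\alpha$. Then $x_t>\bar x_t$, and convexity gives
$$Z_t-q_t\le\alpha+\Lambda'(x_t)(x_t-\bar x_t)\le Ct^3\alpha.$$

*Lower bound.* Suppose $\ell=q_t-Z_t$ exceeds a large multiple of $C_1\alpha$. Then $q_t-\Lambda_0\ge\ell-\alpha$. Take the first checkpoint with $Z\le q_t-\ell/2$. There $Z\ge\Lambda_0+C_1\alpha$ and $\Lambda(x)=q_t-\ell/2+O(\alpha)$. Thus $\Lambda(x)-\Lambda_0\ge(q_t-\Lambda_0)/4$, and convexity gives $\bar x_t/4\le x\le\bar x_t$. Since $\bar x_t-x\le y-\bar y_s$,
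$$\ell/4\le\Lambda'(\bar x_t)(\bar x_t-x)\le4^D\Lambda'(x)\,\frac{Ct^3\alpha}{a(x)}\le C't^3\alpha.$$
This proves (2). Integrating the tail gives the statement on $p_f$.

*Optimality.* Take $M=K$, $\mu_k\equiv1$ and $\Lambda(x)=1-p+px^3$. Then $\bar x_{s+1}=1-e^{-3p\bar x_s^2}$. The function $-\ln(1-x)/(3x^2)$ has positive second derivative on $(0,1)$. Let $p_c\approx0.818$ be its minimum, attained at $x_c$.

For $p<p_c$, a step from $x\in[x_c/2,1]$ lowers $x$ by at least $c\,(p_c-p+(x-x_c)^2)$. So $x_c/2$ is reached in $O((p_c-p)^{-1/2})$ steps.

Let $p_s$ be the parameter for which $\bar x_s=x_c/2$. The sequence $p_s$ increases, and $p_c-p_s=O(s^{-2})$. Hence $p_s-p_{s-1}=O(s^{-3})$ for infinitely many $s$. Between these two parameters, $\bar x_s$ and therefore $q_s$ change by at least a constant. So $\partial_pq_s\ge cs^3$ at some $p$.

Fix this $s$ and $p$, and let $M\to\infty$. The rounds with parameters $p$ and $p+0.1/\sqrt M$ are at total variation distance less than $1/2$. If (2) held with exponent $r$ and $\delta=1/4$, some value of $Z_s$ would satisfy it for both parameters. This gives $s^3=O(s^r)$, so $r\ge3$. □

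## C. Analysis at full load

Now $M=K$ and $a=\Lambda'$. Put
$$h(x)=-\ln(1-x)-a(x),\qquad g(y)=\phi(y)-y=y\big(e^{h(1-y)}-1\big).$$

### C.1. Two preliminary lemmas

**Lemma C.1.** *Let $f$ be $\lambda$-Lipschitz with $\lambda\le\mu_{\min}/2$, and let $v'=f(v)>0$ on $\mathbb R$. For $0\le H'\le2H$,*
$$\sum_{j\ge1}w_j\big[v(s-j)+H'f(v(s-j))\big]=v(s)+\big(H'-H+O(\lambda)\big)f(v(s)).$$

*Proof.* For $r\ge0$, the ratio $f(v(s-r))/f(v(s))$ lies in $[e^{-\lambda r},e^{\lambda r}]$. So the $j$-th bracket equals $v(s)+(H'-j+O(\lambda j^2e^{\lambda j}))f(v(s))$. Sum over $j$, using $w_j\le e^{-\mu_{\min}(j-1)}$. □

The next lemma shows that every good distribution is close to the soliton distribution.

**Lemma C.2.** *In the wide setting, let $K^{-0.45}\le\epsilon=o(1)$, and suppose some outcome in the good event has $Z_t\le\epsilon$. Let $x_*$ be the pointer at its last checkpoint with $E\ge\alpha K$, up to the end of iteration $t$. Then*
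$$x_*=O(\sqrt\epsilon),\qquad\int_{x_*}^1|h|\le(1+o(1))\epsilon,\qquad\int_0^1|h|=O(\epsilon).$$
*Moreover, $|h|+|h'|+|h''|=O(\epsilon\ln^6K)$ on $[0,1/2]$.*

*Proof.* At most $\alpha K+1$ players are resolved after that checkpoint, so $\Lambda(x_*)\le\epsilon+O(\alpha)$.

Since $R\ge0$, (6) gives $\theta(y-e^{-\theta})\le\alpha$. As $-\ln y\ge x$, this implies $\theta\le-\ln y+2\alpha/(xy)$ whenever $xy\ge2\alpha$. By (5), $h(x)\ge-4\alpha/(xy)$ at such checkpoints.

The pointer values are $\alpha$-dense in $[x_*,1]$, and $a$ is nondecreasing. Hence $h(x)\ge-C\alpha/(x(1-x))$ for all $x\ge x_*$ with $x(1-x)\ge10\alpha$. Everywhere, $h\ge-\ln^2K$. So the negative part of $h$ has integral $\tilde O(K^{-1/2})=o(\epsilon)$ over $[x_*,1]$.

On the other hand, $\int_0^1-\ln(1-x)\,dx=1$, so
$$\int_{x_*}^1h\le\Lambda(x_*)-x_*^2/2.$$
This gives the first two statements. The third follows from $\int_0^{x_*}|h|\le\Lambda(x_*)+x_*^2$.

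The Taylor coefficients of $h$ are at most $\ln^2K$ in absolute value. Truncating at degree $r=\lceil2\log_2K\rceil$ changes $h,h',h''$ by $O(1/K)$ on $[0,1/2]$. On this interval, Markov's inequality states that $\|P'\|_\infty\le4r^2\|P\|_\infty$ for every polynomial $P$ of degree at most $r$. It implies $\|P\|_\infty\le Cr^2\|P\|_1$. Applying this once and Markov's inequality twice gives the last statement. □

### C.2. The end of a round

Let $n_0=\lceil K^{0.6}\rceil$ and $n_1=\lceil K^{0.92}\rceil$. We say that *level $n$ is reached* if some checkpoint has exactly $n$ unresolved players of positive degree. We write $R_n$ for the number of singletons there.

**Lemma C.3.** *In the wide setting, suppose $h(0)=0$ and $|h'|,|h''|\le\kappa$ on $[0,1/2]$, where $K^{-0.4}\le\kappa\le K^{-0.02}$. There are random variables $S_n$, defined whether or not level $n$ is reached, with the following properties.*

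*With probability $1-O(1/K)$, for all $n\in[n_0,n_1]$ we have $S_n=\tilde O(nK^{-0.4})$. On the same event, if level $n$ is reached, all unresolved players there have degree at most 100, and*
$$R_n=2h'(0)\,n+S_n+O(\kappa nK^{-0.01}).\tag{7}$$
*Finally, $S_{n_0}$ is centered and asymptotically normal, with standard deviation at least $cK^{0.2}$.*

*Proof.* We have $\Lambda_1=0$ and $a(x)=x(1+O(x+\kappa))$ on $[0,1/2]$. Define $\xi_n$ by $K\int_0^{\xi_n}a=n$. Then
$$n=\tfrac12K\xi_n^2\big(1+O(\xi_n+\kappa)\big),\qquad K^{-0.2}\le\xi_n\le2K^{-0.04}.$$
By (4), $x\sim\xi_n$ at level $n$. A union bound excludes any player of degree above 100 with $U_m<3K^{-0.04}$.

We repeatedly use the fact that a sum of independent nonnegative terms of size $\tilde O(1)$, with mean $\nu$, equals $\nu+\tilde O(\sqrt\nu+1)$. For the monotone sums below and their increments, a grid makes this uniform in the thresholds.

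*Step 1: defects and pointers.* Let $\tau$ be the first checkpoint with $x\le1/2$. Until then, $E\ge cK$ and $\theta\ge c$, and there are $\tilde O(K^{0.45})$ defects. Afterwards $D'=\tilde O(1)$, so only $\tilde O(1)$ further defects occur up to level $n_0$.

Given the history at $\tau$, all uninspected marks are independent, and each is uniform on an interval $[0,s)$ with $s\ge c$. An irregularly claimed player thus has $U_m<\xi$ with probability $O(\xi^2)$. A touched arm has two original marks, or two held marks, below $\xi$ with probability $\tilde O(\xi^2)$. For $K^{-1/4}\le\xi\le1/4$, there are therefore only $\tilde O(\sqrt K\xi^2)$ such nodes, each of degree $\tilde O(1)$.

At level $n$, it follows that
$$n=K\int_0^xa+\tilde O(\sqrt Kx),\qquad E=Kxa(x)+\tilde O(\sqrt Kx).$$
The fictitious factors of Lemma A.2 change $\ln(x\theta)$ by $\tilde O(K^{-0.55}+1/E)$, and $\Gamma_{E+1}=E+\tilde O(\sqrt E)$. Hence $Kx\theta=E+\tilde O(\sqrt E)$, and
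$$x=\xi_n+\tilde O(K^{-1/2}),\qquad\theta=a(\xi_n)+\tilde O(K^{-1/2}).\tag{8}$$

*Step 2: degrees in excess of two.* At level $n$, let
$$\Xi_n=\sum_k(\deg k-2)_+-\sum_{m\text{ unresolved}}(d_m-2)_+.$$
Its counterpart in terms of marks is
$$X(\xi)=\sum_k\big(\Pi_k[0,a(\xi))-2\big)_+-\sum_m(d_m-2)_+\mathbf 1\{U_m<\xi\}.$$
With $\varphi(\theta)=\theta-2+(2+\theta)e^{-\theta}$, we have
$$\mathbb EX(\xi)/K=\varphi(a(\xi))-\xi a(\xi)+2\int_0^\xi a.$$
The right side vanishes for $a(\xi)=-\ln(1-\xi)$. Since $\varphi'(\theta)=O(\theta^2)$, it equals
$$O(\xi^2|h(\xi)|)+\xi h(\xi)-2\int_0^\xi h=O(\kappa\xi^3).$$

Each of the two sums in $X(\xi)$ has mean $O(K\xi^3)$, and that mean has derivative $O(K\xi^2)$. Put $Y_n=X(\xi_n)-\mathbb EX(\xi_n)$. Step 1 gives $\Xi_n=X(\xi_n)+\tilde O(\sqrt K\xi_n^2)$. Therefore
$$\Xi_n=Y_n+O(\kappa nK^{-0.04}),\qquad Y_n=\tilde O\big(\sqrt{K\xi_n^3}\big)=\tilde O(nK^{-0.4}).\tag{9}$$
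Define
$$S_n=Y_n-n\sum_{i=n+1}^{n_1}\frac{Y_i}{i(i-1)}.$$
The bound on $S_n$ follows from (9).

*Step 3: the singletons.* Count edges from both sides of the graph. This shows that
$$Q_n:=R_n-\Xi_n=2\big(\#\{\text{arms of positive degree}\}-n\big).$$
A claim removes one arm and one player. So $Q_n-Q_{n-1}$ is twice the number of the ensuing releases that hit a singleton.

Only $O(n\xi_n)$ of the $n$ players have degree above two. Thus $E=2n(1+O(\xi_n))$, and the next player has degree two with probability $1-O(\xi_n)$. Given that a claim occurs, Lemma A.1 with $\beta=\tilde O(1/n)$ yields
$$\mathbb E[Q_n-Q_{n-1}\mid\text{past}]=\frac{R_n}n\big(1+O(\xi_n)\big)+\tilde O(1/n).$$
Consequently $Q_{n-1}/(n-1)-Q_n/n$ has conditional mean
$$\frac{-\Xi_n+O(\xi_nR_n)+\tilde O(1)}{n(n-1)}.$$
Its centered version is $O(1/n)$, with conditional variance $\tilde O((R_n+1)/n^3)$.

Start at level $n_1$. Stop when $R_n>K^{0.01}\kappa n$, when one of the degree estimates just used fails, when no further claim occurs, or at level $n_0$. Up to and including the stopping level, the two error terms in the mean sum to $O(\kappa K^{-0.03})$. By Freedman's inequality, the martingale part is $\tilde O(\sqrt{\kappa K^{-0.59}}+K^{-0.6})$, which is smaller.

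For the initial value, (6) and (8) give, with $\xi=\xi_{n_1}$,
$$R_{n_1}=Ka(\xi)(1-\xi)\big(e^{h(\xi)}-1\big)+\tilde O(\sqrt K).$$
Together with (9) and $Y_{n_1}=\tilde O(\sqrt K)$, this gives $Q_{n_1}/n_1=2h'(0)+\tilde O(\kappa K^{-0.02})$.

Summing the increments and using (9) proves (7) up to and including the stopping level. In particular $R_n=\tilde O(\kappa n)$, so the first stopping rule is never triggered.

*Step 4: normality.* The variable $S_{n_0}$ is a sum of $2K$ independent centered terms, one per node. A node's contribution to $X(\xi)$ has $L^3$ norm $O(\xi)$. Since $\xi_i=O(\sqrt{i/K})$, Minkowski's inequality bounds the $L^3$ norm of its contribution to $S_{n_0}$ by $O(\xi_{n_0})$.

We have $\Lambda_2\to1/2$ and $\Lambda_3\to1/6$. Before centering, a player of degree two contributes zero. A player of degree three with $\xi_{n_0}\le U_m<\xi_{2n_0}$ contributes at least $1/3$. The total variance is therefore at least $cK\xi_{n_0}^3\ge cK^{0.4}$, and Lyapunov's central limit theorem applies. □

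### C.3. The lower bounds in Theorem 4.2

We first reduce to the wide setting. Each arm has degree $\mathrm{Bin}(K,\Lambda'(1)/K)$. If $\Lambda'(1)>\ln^2K$, there is with high probability no singleton, so $p_f\to1$. Otherwise, the mass above degree $K^{0.45}$ is at most $K^{-0.45}\ln^2K$. By monotonicity, we may move it to degree zero at a cost that is negligible in both bounds.

*Part (a).* Suppose $p_f\le4(1-2\nu)H/t$ along a subsequence, for a fixed $\nu\in(0,1/2)$. Put $\epsilon=4(1-\nu)H/t$. Then $Z_t\le\epsilon$ with probability at least $\nu$. Fix such an outcome in the good event, and apply Lemma C.2.

The convex nondecreasing functions $a$ converge to $-\ln(1-x)$ in $L^1$. They therefore converge locally uniformly on $(0,1)$, together with their derivatives. So $h,g,g'\to0$ locally uniformly.

Fix small $\zeta,\gamma>0$, and put $H'=(1-\gamma)H$. On $[\zeta,1-\zeta]$, define
$$f(y)=\frac{g_+(y)+\gamma\epsilon}{H'}.$$
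Extend it by $f(\zeta)y/\zeta$ below $\zeta$, and by a constant above $1-\zeta$. Its Lipschitz constant is $o(1)$. Let $v'=f(v)$ with $v(0)=\zeta$.

Consider the checkpoints up to the one defining $x_*$. We claim that those in iteration $s$ have $y\le v(s)$, provided $v(s)\le1-\zeta$. Take a first violation. There $y\le v(s)+\alpha$, so $\theta$ is bounded away from zero.

For each $0\le i<s$, some checkpoint at or after the end of iteration $i$ has $y\in[v(i),v(i)+\alpha]$. As $\theta$ is nonincreasing, (5) gives $e^{-\theta_i}\le\phi(v(i))+O(\alpha)$. By (5) and Lemma C.1,
$$y\le\sum_{j\ge1}w_j\big[v(s-j)+H'f(v(s-j))\big]+O(\alpha)=v(s)-(\gamma H-o(1))f(v(s))+O(\alpha).$$
Since $\alpha=o(\epsilon)$, this is less than $v(s)$. The claim follows.

The pointer reaches $y=1-x_*>1-\zeta$ by iteration $t$, so $v(t)>1-\zeta$. By Cauchy–Schwarz and Lemma C.2,
$$t\ge\int_\zeta^{1-\zeta}\frac{dy}{f(y)}\ge\frac{\big(\int_\zeta^{1-\zeta}y^{-1/2}dy\big)^2}{\int_\zeta^{1-\zeta}f(y)\,dy/y}\ge\frac{4(1-\gamma)H\big(\sqrt{1-\zeta}-\sqrt\zeta\big)^2}{\big(1+\gamma\ln(1/\zeta)+o(1)\big)\epsilon}.$$
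Choosing first $\zeta$ and then $\gamma$ small contradicts the definition of $\epsilon$.

*Part (b).* Suppose $p_f\le2K^{-0.4}\ln^{-7}K$ for some $t$, along a subsequence. Apply Lemma C.2 with $\epsilon=4K^{-0.4}\ln^{-7}K$. It shows that $h,h',h''$ are $o(K^{-0.4})$ on $[0,1/2]$.

Move the mass $\Lambda_1=-h(0)$ to degree zero. This leaves $h'$ unchanged, makes $h(0)=0$, and keeps $p_f=o(K^{-0.4})$. Now apply Lemma C.3 with $\kappa=K^{-0.4}$. Outside an event of probability $o(1)$, reaching level $n_0$ requires
$$0\le R_{n_0}=S_{n_0}+o(K^{0.2}).$$
This has probability at most $1/2+o(1)$. Hence $p_f\ge(1/2-o(1))K^{-0.4}$, a contradiction. □

### C.4. Proof of Theorem 5.1

By monotonicity, we may take $M=K$.

*The distribution.* With $T_N$ the Chebyshev polynomial and $x=\sin^2\vartheta$,
$$F(x)=\frac{1-T_N(1-2x)}{2N^2x},\qquad1-F(x)=\frac4{N^2}\sum_{i=1}^{N-1}(N-i)\sin^2i\vartheta.$$
So $F$ has degree $N-1$ and coefficients at most $T_N(3)\le6^N$ in absolute value, and $F'(0)=-(N^2-1)/3$. On $[0,1]$,
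$$0\le F\le\min\{1,1/(N^2x)\},\qquad1-F\ge c\min\{1,N^2x\}.\tag{10}$$
The last bound follows from the first when $N^2x\ge2$, and from the terms $i\le N/2$ otherwise.

Since $|b_i|\le i^{-1/2}+6^N\mathbf 1\{i<N\}$, we have $\epsilon|b_i|\le1/i$ for $i<D$. So the coefficients in (3) are nonnegative, $\Lambda'(1)=O(\ln D)$, and we are in the wide setting. Summing the omitted tail gives
$$h(x)=\ln\frac{1-\rho x}{1-x}+\epsilon b(\rho x)+O(\sigma^9x).\tag{11}$$
Hence $\Lambda_0=\int_0^1h=O(\sigma\ln(1/\sigma))+(1+o(1))\epsilon=(1+o(1))\epsilon$.

*First phase.* Let $\hat x=\max\{\epsilon,K^{-0.04}\}$. The first phase ends with the first iteration after which $x\le\hat x$ or $E<\alpha K$.

Write $x=1-y$. From (11) we get $\phi(y)=O(y+\sigma)$ and
$$g(y)\ge f_0(y):=\sigma x/2+\epsilon(1-\rho x)\,b(\rho x).$$
Markov's polynomial inequality gives $|F'|=O(N^2)$. So $f_0$ has Lipschitz constant $O(\epsilon/\sqrt\sigma+\epsilon N^2)=o(1)$.

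Work on the good event. Before the phase ends, (5) gives $\theta\ge\hat x/2$ and $|\theta-a(x)|\le2\alpha D(x)/x=o(1)$. Also $\phi(y)D(x)=O(\ln K)$. The reversed form of (5) therefore yields
$$y_s\ge\sum_{j=1}^sw_j\phi(y_{s-j})-\tilde O(K^{-0.46}).\tag{12}$$

Extend $f_0$ by a constant below zero, and put $H'=(1+\gamma/8)H$. Let $v'=f_0(v)/H'$ with $v(0)=-f_0(0)$. We show by induction that $y_s\ge v(s)$ until the phase ends.

Since $f_0(1)=0$ and $f_0$ is $o(1)$-Lipschitz, $v(s-1)<1-\hat x$ implies $v(s)\le1-\hat x/2$. Hence $f_0(v(s))\ge\sigma\hat x/4\ge K^{-0.45}$. The map $y\mapsto y+f_0(y)$ is increasing, and it is nonpositive at $v(i)$ for $i<0$. So (12) and Lemma C.1 give
$$y_s\ge v(s)+\big(\gamma H/8-o(1)\big)\frac{f_0(v(s))}{H'}-\tilde O(K^{-0.46})\ge v(s).$$

Now $f_0(y)\ge\frac\epsilon2\sqrt y\,(1-F(\rho x))$. By (10), the phase lasts at most
$$O(1)+\frac{2H'}\epsilon\int_{\hat x}^1\Big(1+\frac C{N^2x}\Big)\frac{dx}{\sqrt{1-x}}=(4+o(1))\frac{H'}\epsilon$$
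iterations, because $\ln(1/\hat x)=o(N^2)$.

At its end, at most $K((\frac12+o(1))\hat x^2+2\alpha)$ players of positive degree are unresolved. If $\epsilon\ge K^{-0.04}$, this is $o(\epsilon K)$ and no second phase is needed. Otherwise it is at most $n_1$.

*Second phase.* Let $\epsilon<K^{-0.04}$. On $[0,1/2]$, the first two derivatives of the omitted tail are exponentially small in $D$. Markov's polynomial inequality then gives $|h'|,|h''|=O(\epsilon N^4)$ there. Also $h(0)=0$ and $h'(0)\ge c\epsilon N^2$.

Apply Lemma C.3 with $\kappa=C\epsilon N^4$. Choose $c_0$ larger than the power of the logarithm in its bound on $S_n$. Then $R_n\ge c\epsilon N^2n\ge K^{0.2}$ at every level $n\in[n_0,n_1]$ that is reached.

By Chernoff's bound, with probability $1-O(1/K)$, at least a fraction $\mu_{\min}/2$ of the singletons pay in every such iteration up to time $K$. Each player holds at most 100 of them. So each iteration multiplies $n$ by at most $1-c\epsilon N^2$, and $n\le n_0$ after
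$$O\Big(\frac{\ln K}{\epsilon N^2}\Big)=o(1/\epsilon)$$
further iterations.

The total duration is at most $(4+\gamma)H/\epsilon$. Both $n_0/K$ and the probability of the exceptional events are $o(\epsilon)$, so $p_f\le\Lambda_0+o(\epsilon)$. □

Taking $\epsilon=(4+\gamma)H/t$ and letting $\gamma\to0$ gives the upper bound in Theorem 4.2(a). Applying that bound at $t=\lfloor K^{2/5}/\ln^{c_0}K\rfloor$ gives the upper bound in (b), since $p_f$ is nonincreasing in $t$.
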